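# The Boltzmann property and mean-field theory for asymmetric random networks of arbitrary neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of $N$ neurons with independent random parameters, in which each output is an arbitrary function of the neuron's own parameters and of the past activity. Mean-field theory rests on the Boltzmann property: the empirical law of the synaptic inputs can be computed as if the activity were independent of the couplings. We prove this property whenever the rows of couplings have tight norms and the activity does not reveal their directions. No noise, regularity or bound on time is assumed. For independent couplings with uniformly square integrable weights and mean in-degree $K$, it holds, with exponentially small error probability, as long as each neuron emits $o(K\log(1+N/K))$ bits. When $K\to\infty$, this order is optimal over the class of all neuron models. For any diverging $K$ and couplings with mean and variance of order $1/N$, we draw two consequences. The empirical statistics of formal neurons, noisy or finite valued, satisfy the mean-field equations for $o(K\log(1+N/K))$ steps. If the weights have an exponential moment, noisy integrate-and-fire neurons with a hard threshold, a refractory period and delayed pulse couplings converge on bounded time intervals to a neuron driven by a self-consistent gaussian process.

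*Mathematics Subject Classification:* Primary 60K35; Secondary 60F10, 92B20, 82C44

## 1. Introduction

In a large random neural network, the input of a neuron is a sum of many terms $J_{ji}x_i$. Mean-field theory applies the central limit theorem to this sum, although the states $x_i$ were produced by the very couplings $J_{ji}$ that are being averaged. The subject of this article is when that step is legitimate.

Amari [1] based his macroscopic equations on such an independence hypothesis. It is called the Boltzmann property, by analogy with molecular chaos. Amari, Yoshida and Kanatani [2] posed the problem of its mathematical foundation and solved it in special cases. Geman and Hwang [14] proved it for linear systems and conjectured it more widely. Since the work of Sompolinsky, Crisanti and Sommers [23], physicists have applied it to many kinds of neurons. Hertz, Lerchner and Ahmadi [16] used it for spiking neurons, and Keup *et al.* [18] argued by field-theoretic methods that the result should not depend on the neuron model.

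The proofs do depend on the model. Ben Arous and Guionnet [4] treated gaussian couplings by comparing the network with its driving noise. Moynot and Samuelides [21] adapted this method to analog neurons in discrete time. They observed that the averaged density is a product over the neurons, and used this to reach sub-gaussian couplings. Their argument needs a gaussian noise, a bounded time and an in-degree of order $N$, and they named spiking neurons and long times as the problems left open. Universality in continuous time was obtained by Dembo, Lubetzky and Zeitouni [9] for linear interactions, and by Touboul [25] for Lipschitz ones, again with noise and on bounded intervals.

Other methods have other restrictions. The tree approximation for very diluted networks [10] lasts for about $\log N/\log K$ steps. Bolthausen's conditioning argument [6] reaches an almost linear number of matrix-vector products [20], but it requires gaussian couplings. For non-gaussian matrices and regular nonlinearities, a bounded number of iterations is treated in [3] and a polylogarithmic number in [15]. Limit theorems for spiking neurons concern discrete time and gaussian couplings [22], weights small enough for the input fluctuations to vanish [8, 17], or weights drawn afresh at every spike [13].

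We show that the Boltzmann property has a cause which does not involve the neuron model: *it holds as long as the couplings cannot be estimated from the activity.* The only structural assumption is that distinct neurons have independent parameters. For independent couplings with an exponential moment and a diverging in-degree, this condition is also necessary, up to one more bit of output per neuron. It can be checked by counting bits. In this way we extend the equations of [21] to sparse couplings, to McCulloch–Pitts neurons without noise and, in a dense network, to $o(N)$ time steps. We also obtain the mean-field limit of integrate-and-fire neurons with frozen weights of order $1/\sqrt K$ and a positive delay. Without delay, we only obtain a conditional result.

Our starting point is that the neurons remain independent conditionally on the activity. This is the general form of the product formula of [21], and it is the rectangle property of communication complexity [19]. Dudeja and Hsu [11] used that property to bound the cost of finding a planted non-gaussian direction. Here nothing is planted, and the direction is built from the disorder itself. To control all directions together, we perturb them by a large gaussian vector, as in the PAC-Bayesian method [7] and the decompositions of [12]. Undoing this perturbation normally costs a prohibitive factor. The main step is to show that the cost stays bounded as long as two conditionally independent copies of a row are nearly orthogonal.

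Section 2 contains the definitions and the statements. The general theorem is proved in section 3. Section 4 deals with diluted couplings, and section 5 with spiking neurons. The maximal inequalities that we need are proved in the appendix.

## 2. The model and the main results

For each $N$, let $Z_1,\dots,Z_N$ be independent random variables. The variable $Z_j$ contains everything that belongs to neuron $j$: its incoming couplings, its threshold, its initial state and its noise, if there is any. A *network* is a family of outputs

$$X_j(t)=F_{j,t}\big(Z_j,X(0),\dots,X(t-1)\big),\qquad 1\le j\le N,\quad 0\le t\le T,$$

where $X(t)=(X_j(t))_j$ and the $F_{j,t}$ are measurable. All variables take their values in standard Borel spaces. The laws, the maps and the finite horizon $T$ may depend on $N$ in any way. Asynchronous updates are included, since a neuron may emit a blank.

We call $X=(X(t))_{t\le T}$ the *activity*. A measurable function of $X$ is said to be *observable*.

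Let $W_j\in\mathbb R^N$ be a measurable function of $Z_j$, called the *row* of neuron $j$. In the applications it is the centered vector of incoming couplings. With $|\cdot|$ the euclidean norm, we assume

$$\lim_{\rho\to\infty}\limsup_{N\to\infty}\frac1N\sum_jP(|W_j|>\rho)=0.\tag{C0}$$

**Definition.** Let $R>0$ and $\log p_N=o(N)$. For $1\le\alpha\le p_N$, let $v^\alpha\in\mathbb R^N$ be observable with $|v^\alpha|\le R\sqrt N$, and let $\psi^\alpha_j$ be deterministic complex measurable functions with $|\psi_j^\alpha|\le1$. Set

$$\Delta_N=\max_\alpha\Big|\frac1N\sum_{j=1}^N\Big(\psi_j^\alpha(Z_j)\,e^{\mathrm iW_j\cdot v^\alpha}-E'\big[\psi_j^\alpha(Z_j')\,e^{\mathrm iW_j'\cdot v^\alpha}\big]\Big)\Big|,$$

where $E'$ integrates an independent copy $(Z_j',W_j')$ of $(Z_j,W_j)$ and leaves $v^\alpha$ fixed. The network has the *Boltzmann property* if $\Delta_N\to0$ in probability for every such choice.

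Fourier transforms of integrable functions are dense in $C_0(\mathbb R^d)$, and linear combinations of observable vectors are observable. By dominated convergence, the exponential can therefore be replaced by $\varphi(W_j\cdot v^\alpha_1,\dots,W_j\cdot v^\alpha_d)$, for any $\varphi\in C_0(\mathbb R^d)$. So the property describes the joint empirical law of the neurons' parameters and of their inputs at several times.

We measure what the activity reveals about the rows by

$$\kappa_N=\frac1N\sum_{j=1}^NE\Big[\sup_{|e|=1}E\big(|W_j\cdot e|\wedge1\,\big|\,X\big)\Big].$$

Thus $\kappa_N\to0$ means that, for most $j$, every unit vector computed from the activity is nearly orthogonal to $W_j$. Our main result is the following.

**Theorem 2.1.** *If (C0) holds and $\kappa_N\to0$, the network has the Boltzmann property.*

We now turn to independent couplings with mean in-degree $K=K_N\in[1,N]$. We shall use three conditions.

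**(C1)** $Z_j=(J_j,\xi_j)$, where $J_{ji}=\chi_{ji}w_{ji}/\sqrt K$ and $\chi_{ji}$ is a Bernoulli variable with parameter $K/N$. All the $\chi_{ji}$, $w_{ji}$ and $\xi_j$ are independent. The $w_{ji}^2$ are uniformly integrable over $N,j,i$. The rows are given by $W_{ji}=J_{ji}-EJ_{ji}$.

**(C2)** There is $a_0>0$ such that $\sup_{N,j,i}Ee^{a_0|w_{ji}|}<\infty$.

**(C3)** $K\to\infty$, the $J_{ji}$ are identically distributed, $NEJ_{ji}\to\bar g$ and $N\operatorname{Var}J_{ji}\to g^2$.

Condition (C1) implies (C0). The couplings of [21] satisfy all three conditions with $K=N$. We set

$$b_N=K\log(1+N/K).$$

This quantity increases with $K$, from $\log(1+N)$ to $N\log2$. Up to a constant factor, it is the entropy of one row when the weights are fair signs.

We write $I(J;X)$ for the mutual information between the coupling matrix and the activity. We say that $\Delta_N\to0$ *exponentially fast* if $\limsup\frac1N\log P(\Delta_N>\varepsilon)<0$ for every $\varepsilon>0$.

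**Theorem 2.2.** *Assume (C1).*

*(a) If $I(J;X)=o(Nb_N)$, the network has the Boltzmann property.*

*(b) If $X$ takes at most $\exp(o(Nb_N))$ values, then $\Delta_N\to0$ exponentially fast. This is the case when each neuron emits $o(b_N)$ bits.*

*(c) Suppose also that $K\to\infty$, that $|v^\alpha|_\infty\le R$, and that $\psi_j^\alpha$ depends only on $\xi_j$. Then, in (a) and (b), the term $E'[\cdots]$ may be replaced by*

$$E\psi_j^\alpha(\xi_j)\,\exp\Big(-\frac12\sum_i\operatorname{Var}(J_{ji})(v_i^\alpha)^2\Big).$$

Both criteria are sharp, in the following sense.

**Theorem 2.3.** *Assume (C1), (C2) and $K\to\infty$.*

*(a) $\kappa_N\to0$ if and only if the Boltzmann property holds for every network obtained by adding one time step with binary outputs.*

*(b) If the $w_{ji}$ are fair signs, then for every $\varepsilon>0$ there is a network with binary outputs and $T\le\varepsilon b_N$ which does not have the Boltzmann property.*

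Our first application is to the formal neurons of [21]:

$$U_j(t)=\sum_iJ_{ji}x_i(t-1)+\theta_j+\sigma B_j(t),\qquad x_j(t)=f(U_j(t)).$$

Here $f:\mathbb R\to[0,1]$ is only assumed measurable. The $\theta_j$ have law $\mathcal N(\bar\theta,\tau^2)$ with $\tau\ge0$, the $B_j(t)$ are standard gaussian, and $x_j(0)\in[0,1]$. These variables are independent of each other and of $J$.

**Theorem 2.4.** *Assume (C1), (C3) and $T=o(b_N)$. Suppose that $\sigma>0$, or that $f$ takes finitely many values. Then, for every $d$ and every $\varphi\in C_0(\mathbb R^d)$,*

$$\max_{1\le t_1<\dots<t_d\le T}\Big|\frac1N\sum_j\varphi\big(U_j(t_1),\dots,U_j(t_d)\big)-\int\varphi\,d\mathcal N(c,\Sigma)\Big|\longrightarrow0$$

*in probability, where*

$$c_k=\bar\theta+\frac{\bar g}N\sum_ix_i(t_k-1),\qquad\Sigma_{kl}=\tau^2+\sigma^2\delta_{kl}+\frac{g^2}N\sum_ix_i(t_k-1)x_i(t_l-1).$$

These are the mean-field equations, satisfied by the empirical quantities with a uniformly small error. Whether the errors accumulate along a given solution depends on the stability of that solution.

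Our second application is to spiking neurons, on a fixed interval $[0,T]$ of continuous time. Fix a drive $I_0\in\mathbb R$, a refractory period $r>0$, a noise level $\sigma>0$ and a delay $D\ge0$. Given $V(0)<1$ and a càdlàg input $Y$, the membrane potential follows

$$dV=(I_0-V)\,dt+dY.$$

The neuron fires as soon as $V\ge1$. It then ignores its input for a time $r$, and restarts from $0$. With $n_0=\lceil T/r\rceil+1$, the successive firing times, truncated at $T$, form a vector

$$s=(s^1,\dots,s^{n_0})=\mathcal S(V(0),Y)\in[0,T]^{n_0}.$$

For $t\le T$, let $n(s,t)=\#\{k:s^k<t\}$.

In the network, $s_j=\mathcal S(V_j(0),Y_j)$, with

$$Y_j(t)=\sigma B_j(t)+\sum_iJ_{ji}\,a_i(t).$$

The $V_j(0)$ are i.i.d. with a fixed law on $(-\infty,1)$, and the $B_j$ are Brownian motions. They are independent of each other and of $J$. The integer $a_i(t)$ is the number of spikes of neuron $i$ delivered by time $t$.

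We allow delivery on a grid of mesh $h=h_N\to0$. If $h>0$, then $a_i(t)=n(s_i,h\lfloor t/h\rfloor-D)$. When $D>0$ we also allow exact delivery, $h=0$, and then $a_i(t)=\#\{k:s_i^k+D\le t\}$. We are interested in the empirical measure $\hat\mu_N=\frac1N\sum_j\delta_{s_j}$.

Let $\mathcal M$ be the set of probabilities on $[0,T]^{n_0}$ whose marginals have no atom in $[0,T-D)$. For $\mu\in\mathcal M$, the function $m^\mu(t)=\int n(s,t-D)\,d\mu(s)$ is continuous on $[0,T]$. Let $G^\mu$ be a gaussian process, independent of $(V_1(0),B_1)$, with

$$EG^\mu(t)=\bar g\,m^\mu(t),\qquad\operatorname{Cov}\big(G^\mu(t),G^\mu(t')\big)=g^2\int n(s,t-D)\,n(s,t'-D)\,d\mu(s).$$

Its increments have variance at most $g^2n_0|m^\mu(t)-m^\mu(t')|$. By Kolmogorov's criterion in the clock $m^\mu$, we may take it continuous. We define $L(\mu)$ as the law of $\mathcal S(V_1(0),\sigma B_1+G^\mu)$.

Finally, let $\bar a_N=\frac1N\sum_ia_i$. We call the network *asynchronous* if, for every $\varepsilon>0$,

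$$\lim_{\delta\to0}\limsup_NP\Big(\sup_{|t-t'|\le\delta}|\bar a_N(t)-\bar a_N(t')|>\varepsilon\Big)=0.$$

**Theorem 2.5.** *Assume (C1), (C2) and (C3).*

*(a) If $D>0$, then $L$ has a unique fixed point $Q$ in $\mathcal M$. For every weak neighbourhood $\mathcal U$ of $Q$,*

$$\limsup_N\frac1N\log P(\hat\mu_N\notin\mathcal U)<0.$$

*(b) If $D=0$, $\log(1/h_N)=o(b_N)$ and the network is asynchronous, then every limit in law of $\hat\mu_N$ is almost surely a fixed point of $L$.*

In case (a), the Borel–Cantelli lemma gives $\hat\mu_N\to Q$ almost surely. Propagation of chaos follows by exchangeability [24, Proposition 2.2].

Below, $c$ and $C$ denote positive constants which do not depend on $N$.

## 3. The Boltzmann property for general neurons

### 3.1. Preliminaries

List the outputs by increasing time and, within one time step, by increasing label. This gives a sequence $O_1,\dots,O_n$, where $O_k$ is emitted by a neuron $j(k)$. Let $\mathcal F_k=\sigma(O_1,\dots,O_k)$ and $E_k=E(\cdot\mid\mathcal F_k)$. Let $\pi_{j,k}$ be the conditional law of $Z_j$ given $\mathcal F_k$.

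**Lemma 3.1.** *Given $\mathcal F_k$, the variables $Z_1,\dots,Z_N$ are independent. Moreover, $\pi_{j,k}=\pi_{j,k-1}$ for $j\ne j(k)$.*

*Proof.* Given $\mathcal F_{k-1}$, the output $O_k$ is a function of $Z_{j(k)}$ alone. Conditioning a product measure on a function of one coordinate changes only the corresponding factor. The lemma follows by induction. □

To obtain exponential bounds, we work conditionally on an event $A$. We write $P_A$ and $E_A$ for the conditional probability and expectation, and $q=-\log P(A)$.

A sequence $\Delta_N$ tends to $0$ exponentially fast if and only if it tends to $0$ in $P_{A_N}$-probability for all events $A_N$ with $q_N=o(N)$. For the "if" part, take $A_N=\{\Delta_N>\varepsilon\}$ along a subsequence on which the exponential bound fails.

We use three elementary inequalities. First, if $Ee^{U_\iota}\le1$ for each $\iota$ in a set of at most $e^\Lambda$ elements, Jensen's inequality gives

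$$E_A\max_\iota U_\iota\le\Lambda+q.\tag{1}$$

Next, for bounded real martingale differences $\delta_k$ and $\lambda\in\mathbb R$,

$$E\exp\sum_k\Big(\lambda\delta_k-\frac{\lambda^2}2\big(\delta_k^2+E_{k-1}\delta_k^2\big)\Big)\le1.\tag{2}$$

This follows from $e^{x-x^2/2}\le1+x+x^2/2$ (see [5]). Finally, for adapted variables $y_k\in[0,1]$, the bound $e^{-y}\le1-y/2$ gives

$$E\exp\sum_k\Big(\frac12E_{k-1}y_k-y_k\Big)\le1.\tag{3}$$

We also use the entropy inequality $\int U\,d\nu'\le H(\nu'|\nu)+\log\int e^U\,d\nu$, where $H$ denotes relative entropy.

### 3.2. An estimate which is uniform in the direction

In this subsection, $|W_j|\le1$ for all $j$. Fix $\beta\ge1$ and set

$$\Theta_{j,k}=\iint e^{\beta W_j(z)\cdot W_j(z')}\,d\pi_{j,k}(z)\,d\pi_{j,k}(z')\le e^\beta.$$

Let $\gamma$ be the standard gaussian law on $\mathbb R^N$. We have the identity

$$\int e^{\mathrm i\sqrt\beta\,(w-w')\cdot\zeta}\,e^{\beta|w|^2/2}\,e^{\beta|w'|^2/2}\,d\gamma(\zeta)=e^{\beta w\cdot w'}.\tag{4}$$

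Hence $\Theta_{j,k}$ is the squared norm in $L^2(\gamma)$ of the function

$$\zeta\mapsto\pi_{j,k}\big(e^{\mathrm i\sqrt\beta\,W_j\cdot\zeta+\beta|W_j|^2/2}\big).$$

This function is a martingale in $k$, and its $\gamma$-integral is $1$. Therefore $\Theta_{j,k}-1$ is a nonnegative submartingale. We set

$$\tau_j=\inf\{k\ge0:\Theta_{j,k}>2\},\qquad N^*=\#\{j:\tau_j\le n\}.$$

These stopping times involve no direction $v$. The quantity to be estimated is

$$\Phi^\alpha(v)=\frac1N\sum_j(\pi_{j,n}-\pi_{j,0})\big(\psi_j^\alpha e^{\mathrm iW_j\cdot v}\big),\qquad1\le\alpha\le p.$$

**Proposition 3.2.** *Let $\mathcal G$ be a finite subset of the ball of radius $R\sqrt N$, and let $a\ge1$. Suppose that*

$$\log(4p|\mathcal G|)+q\le aN,\qquad e^\beta(E_AN^*+q)\le N.$$

*Then, with a universal constant $C$,*

$$E_A\max_{\alpha,\;v\in\mathcal G}|\Phi^\alpha(v)|\le C\sqrt{a\Big(\frac{R^2}\beta+\frac{\log(4p)+q}N\Big)}+C\,\frac{E_AN^*}N.$$

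*Proof.* We enlarge the list to $4p$ elements by multiplying each $\psi^\alpha$ by $\pm1$ and $\pm\mathrm i$. It then suffices to bound the maximum of $\operatorname{Re}\Phi^\alpha(v)$. Write $\iota=(\alpha,v)$, and let $\iota^*$ be a maximizer.

For $u\in\mathbb R^N$, consider the bounded real martingales

$$m_{j,k}(\alpha,u)=\pi_{j,k\wedge\tau_j}\Big(\operatorname{Re}\big(\psi_j^\alpha e^{\mathrm iW_j\cdot u}\big)\,e^{\beta|W_j|^2/2}\Big).$$

Let $M_{j,k}(\iota)\in L^2(\gamma)$ be the function $\zeta\mapsto m_{j,k}(\alpha,v+\sqrt\beta\,\zeta)$. Since $|\psi_j^\alpha|\le1$ and the right side of (4) is positive,

$$\int M_{j,k}(\iota)\,d\gamma=\operatorname{Re}\,\pi_{j,k\wedge\tau_j}\big(\psi_j^\alpha e^{\mathrm iW_j\cdot v}\big),\qquad\|M_{j,k}(\iota)\|^2\le\Theta_{j,k\wedge\tau_j}.\tag{5}$$

By Lemma 3.1, only the martingale with label $j(k)$ moves at step $k$. Denote its increment by $d_k(\iota)\in L^2(\gamma)$, and set

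$$S(\iota)=\sum_k\|d_k(\iota)\|^2,\qquad\bar S(\iota)=\sum_kE_{k-1}\|d_k(\iota)\|^2.$$

These quantities are defined for fixed $\iota$, and only then evaluated at $\iota^*$. The first two steps show that they are of order $aN$, whatever $\beta$ and $n$ may be.

*Step 1.* The increment $d_k$ vanishes when $k>\tau_{j(k)}$.

When $k<\tau_{j(k)}$, (5) gives $\|d_k\|^2\le8$. Apply (3) to $y_k=\frac18\|d_k(\iota)\|^2\mathbf 1_{k<\tau_{j(k)}}$, and then (1). These terms contribute at most $2E_AS(\iota^*)+16aN$ to $E_A\bar S(\iota^*)$.

When $k=\tau_{j(k)}$, we have $\|d_k\|^2\le4e^\beta$. Apply (3) and (1) to $y_k=\mathbf 1_{k=\tau_{j(k)}}$, which does not depend on $\iota$. These terms contribute at most $8e^\beta(E_AN^*+q)\le8N$. Thus

$$E_A\bar S(\iota^*)\le2E_AS(\iota^*)+24aN.\tag{6}$$

*Step 2.* Expanding the squares gives

$$S(\iota)=\sum_j\big(\|M_{j,n}\|^2-\|M_{j,0}\|^2\big)-2\sum_k\langle M_{j(k),k-1},d_k\rangle.$$

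The first sum is at most $2N+e^\beta N^*$, and the $E_A$-expectation of this bound is at most $3N$.

The remaining term is a real martingale. Whenever $d_k\ne0$ we have $\|M_{j(k),k-1}\|^2\le2$, so the square of its $k$-th increment is at most $8\|d_k\|^2$. By (2) and (1), for every $\lambda>0$,

$$E_AS(\iota^*)\le3N+\frac{aN}\lambda+4\lambda\,E_A(S+\bar S)(\iota^*).$$

All these expectations are finite. We take $\lambda=1/24$ and use (6) to obtain

$$E_A(S+\bar S)(\iota^*)\le CaN.\tag{7}$$

*Step 3.* Let $\delta_k(\alpha,u)$ be the $k$-th increment of $\sum_jm_{j,\cdot}(\alpha,u)$, and let $U(\alpha,u)$ be the corresponding exponent in (2).

Let $\nu$ be the product of the uniform law on the $4p$ labels and of $\mathcal N(0,\beta\,\mathrm{Id})$. By (2) and Fubini's theorem, $E\int e^Ud\nu\le1$. Hence $E_A\log\int e^Ud\nu\le q$.

For $\iota=(\alpha,v)$, let $\nu_\iota$ be the product of the Dirac mass at $\alpha$ and of $\mathcal N(v,\beta\,\mathrm{Id})$. Then

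$$H(\nu_\iota|\nu)=\log(4p)+\frac{|v|^2}{2\beta}.$$

We integrate $U$ with the help of (5). Each stopped neuron changes the sum defining $N\operatorname{Re}\Phi^\alpha(v)$ by at most $2$, so

$$\int U\,d\nu_\iota\ge\lambda\big(N\operatorname{Re}\Phi^\alpha(v)-2N^*\big)-\frac{\lambda^2}2(S+\bar S)(\iota).$$

The entropy inequality holds for every $\iota$, in particular for $\iota^*$. Taking $E_A$ and using (7), we get

$$E_A\max_{\alpha,v}\operatorname{Re}\Phi^\alpha(v)\le\frac1\lambda\Big(\frac{R^2}{2\beta}+\frac{\log(4p)+q}N\Big)+C\lambda a+\frac{2E_AN^*}N.$$

It remains to optimize over $\lambda>0$. □

### 3.3. Proof of the Boltzmann property

We return to general rows. For $\rho\ge1$, let $W_j^\rho=\rho^{-1}W_j\mathbf 1_{|W_j|\le\rho}$. From now on, $\Theta_{j,k}$, $\tau_j$ and $N^*$ are built from these truncated rows. Since $e^{\beta x}-1\le e^\beta|x|$ on $[-1,1]$, we have

$$\Theta_{j,k}-1\le e^\beta\sup_{|e|=1}\pi_{j,k}\big(|W_j\cdot e|\wedge1\big).\tag{8}$$

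**Proposition 3.3.** *Assume (C0), and let $A=A_N$ satisfy $q_N=o(N)$. If $E_AN^*=o(N)$ for all $\rho,\beta\ge1$, then $E_A\Delta_N\to0$.*

*Proof.* Let $\Phi_\rho^\alpha$ be the function $\Phi^\alpha$ built from the truncated rows. For $\delta>0$, let $\mathcal G$ be the set of points of $\delta\mathbb Z^N$ with norm at most $(\rho R+\delta)\sqrt N$. A comparison of volumes gives $|\mathcal G|\le e^{(a-1)N}$, where $a$ depends only on $\rho R$ and $\delta$.

If $|v|\le\rho R\sqrt N$, round its coordinates independently and without bias to neighbouring points of $\delta\mathbb Z$. The resulting vector $v'$ lies in $\mathcal G$, and the mean of $|w\cdot(v-v')|$ is at most $\delta$ for $|w|\le1$. Hence $|\Phi_\rho^\alpha(v)|\le\max_{\mathcal G}|\Phi_\rho^\alpha|+2\delta$. Proposition 3.2 gives

$$\limsup_NE_A\sup_{\alpha,\;|v|\le\rho R\sqrt N}|\Phi_\rho^\alpha(v)|\le C(\rho R+\delta)\sqrt{a/\beta}+2\delta.$$

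Letting $\beta\to\infty$, and then $\delta\to0$, shows that the left side is zero.

Next we remove the truncation. For every $\alpha$ and $v$,

$$|\Phi^\alpha(v)-\Phi^\alpha_\rho(\rho v)|\le\frac2N\sum_j(\pi_{j,n}+\pi_{j,0})(|W_j|>\rho).$$

By the conditional Jensen inequality and independence,

$$E\exp\sum_j\pi_{j,n}(|W_j|>\rho)\le\exp\Big(2\sum_jP(|W_j|>\rho)\Big).$$

Using (1) and (C0), and letting $\rho\to\infty$, we conclude that

$$E_A\sup_{\alpha,\;|v|\le R\sqrt N}|\Phi^\alpha(v)|\longrightarrow0.\tag{9}$$

Finally, given $X$, the vectors $v^\alpha$ are fixed and the $Z_j$ are independent. By Hoeffding's inequality, outside an event of probability $4p_Ne^{-c\varepsilon^2N}$, each average $\frac1N\sum_j\psi_j^\alpha(Z_j)e^{\mathrm iW_j\cdot v^\alpha}$ is within $\varepsilon$ of its conditional mean. In that case, $\Delta_N\le\varepsilon+\max_\alpha|\Phi^\alpha(v^\alpha)|$. The exceptional event is negligible under $P_A$, and (9) concludes the proof. □

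To prove Theorem 2.1, take for $A$ the whole space. Doob's inequality and (8) give

$$EN^*\le\sum_jE(\Theta_{j,n}-1)\le e^\beta N\kappa_N=o(N),$$

so Proposition 3.3 applies. □

## 4. Convergence properties for diluted couplings

Condition (C1) is in force throughout this section.

### 4.1. The information criterion

For a law $\pi$ on the space of $Z_j$, let $H_j(\pi)$ be the relative entropy of its $J_j$-marginal with respect to the law of $J_j$.

**Lemma 4.1.** *For every $M\ge1$ there are functions $r_j$ of $J_j$, with values in $[0,1]$, such that for every $\pi$*

$$\sup_{|e|=1}\pi\big(|W_j\cdot e|\wedge1\big)\le CM\sqrt{\frac{H_j(\pi)+1}{b_N}}+\pi(r_j).$$

*They satisfy $Er_j\le\varepsilon_M$, where $\varepsilon_M$ does not depend on $N$ or $j$ and tends to $0$ as $M\to\infty$.*

*Proof.* Let $\tilde J_{ji}=J_{ji}\mathbf 1_{|w_{ji}|\le M}$, $\tilde W_j=\tilde J_j-E\tilde J_j$ and $r_j=|W_j-\tilde W_j|\wedge1$. Then

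$$(Er_j)^2\le\sup_{N,j,i}E\big(w_{ji}^2\mathbf 1_{|w_{ji}|>M}\big)=:\varepsilon_M^2.$$

The choice of $b_N$ gives

$$E\exp\big(b_N\tilde J_{ji}^2/M^2\big)\le1-\frac KN+\frac KN\Big(1+\frac NK\Big)=2.$$

If a variable $Y$ satisfies $Ee^{Y^2/\ell^2}\le2$, then $Ee^{\lambda(Y-EY)}\le e^{C\lambda^2\ell^2}$ for all $\lambda$ [26, sections 2.5 and 2.6]. By independence, for every unit vector $e$,

$$Ee^{\lambda|\tilde W_j\cdot e|}\le2\exp(C\lambda^2M^2/b_N).$$

We apply the entropy inequality and optimize over $\lambda$. □

*Proof of Theorem 2.2.* (a) We have $EH_j(\pi_{j,n})=I(J_j;X)$. Since the rows are independent, $\sum_jI(J_j;X)\le I(J;X)$. Lemma 4.1 and Jensen's inequality give

$$\kappa_N\le CM\sqrt{\frac{I(J;X)+N}{Nb_N}}+\varepsilon_M.$$

Hence $\kappa_N\to0$, and Theorem 2.1 applies.

(b) Fix $\rho$, $\beta$, and events with $q_N=o(N)$. By Proposition 3.3, it suffices to prove that $E_AN^*=o(N)$.

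The event that the first $k$ outputs take given values has the form $\bigcap_j\{Z_j\in\Gamma_{j,k}\}$. The sets $\Gamma_{j,k}$ decrease with $k$, and $\pi_{j,k}$ is $\pi_{j,0}$ conditioned on $\Gamma_{j,k}$. Therefore, for all $k$,

$$H_j(\pi_{j,k})\le\ell_j:=-\log\pi_{j,0}(\Gamma_{j,n}).$$

The number $e^{-\sum_j\ell_j}$ is the probability of the observed value of $X$. So $Ee^{\sum_j\ell_j}$ is at most the number of possible values, and (1) gives $E_A\sum_j\ell_j=o(Nb_N)$.

Let $\delta=e^{-\beta}/2$. If $\tau_j\le n$, then (8) and Lemma 4.1 show that

$$CM\sqrt{(\ell_j+1)/b_N}>\delta\qquad\text{or}\qquad\max_k\pi_{j,k}(r_j)>\delta.$$

By Markov's inequality, the number of labels of the first kind has $E_A$-expectation $o(N)$.

Let $N'$ be the number of labels of the second kind. Stop each martingale $1+\pi_{j,k}(r_j)/\delta$ when it first exceeds $2$. Only one of them moves at each step, so their product is a martingale. Its mean is at most $e^{N\varepsilon_M/\delta}$, and its final value is at least $2^{N'}$. By (1),

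$$E_AN'\le\frac{N\varepsilon_M/\delta+q}{\log2}.$$

We let $N\to\infty$ and then $M\to\infty$.

(c) The means $EJ_{ji}$ are $O(K^{-1/2})$. Moreover, for every $\varepsilon>0$,

$$\sum_iE\big(J_{ji}^2\mathbf 1_{|J_{ji}|>\varepsilon}\big)\le\max_{j,i}E\big(w_{ji}^2\mathbf 1_{|w_{ji}|>\varepsilon\sqrt K}\big)\longrightarrow0.$$

Lindeberg's theorem therefore applies to $W_j'\cdot v$, uniformly in $j$ and in $|v|_\infty\le R$. Since $\xi_j'$ is independent of $W_j'$, the assertion follows. □

### 4.2. The mean-field equations for formal neurons

We prove Theorem 2.4. The activity is $X=(x(t))_{t\le T}$, and we first check that $I(J;X)\le CNT$. This is clear when $f$ takes finitely many values, because $x(0)$ is independent of $J$.

Suppose that $\sigma>0$. Symmetrization, and the sub-gaussian bound for a maximum of $4^N$ Rademacher sums, give

$$E\sup_{|v|_\infty\le1}\sum_j|W_j\cdot v|=E\max_{y,v\in\{\pm1\}^N}\sum_{j,i}y_jW_{ji}v_i\le C\sqrt N\Big(\sum_{j,i}EW_{ji}^2\Big)^{1/2}\le CN.$$

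Hence $\frac1N\sum_jE|U_j(t)|\le C$ for every $t$.

The differential entropy of a real variable $Y$ is at most $\log(2eE|Y|)$. That of the whole array $U$, given $(J,\theta,x(0))$, equals $\frac{NT}2\log(2\pi e\sigma^2)$. By subadditivity of entropy and concavity of the logarithm,

$$I(J;X)\le I\big(J,\theta;U\mid x(0)\big)\le CNT.$$

Now fix $z\in\mathbb R^d$. For $\alpha=(t_1,\dots,t_d)$, take

$$v^\alpha=\sum_kz_kx(t_k-1),\qquad\psi_j^\alpha=\exp\Big(\mathrm i\sum_kz_k\big(\theta_j+\sigma B_j(t_k)\big)\Big).$$

There are at most $N^d$ labels for large $N$. The means of the couplings add $\frac{\bar g}N\sum_ix_i(t-1)+o(1)$ to every $U_j(t)$, uniformly in $t$. Theorem 2.2 (a) and (c) then give the result for the function $u\mapsto e^{\mathrm iz\cdot u}$. Integration in $z$ and density extend it to $C_0(\mathbb R^d)$. □

### 4.3. Sharpness of the two criteria

*Proof of Theorem 2.3.* (a) In an additional time step, the conditional law of $Z_j$ is affected only by the output of neuron $j$. If this output is binary, summing over its two values shows that $\kappa_N$ is at most doubled. Theorem 2.1 then gives one implication.

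Conversely, suppose that $\kappa_N\ge2\delta>0$ along a subsequence. There are observable unit vectors $e_j$ with $\frac1N\sum_jE|W_j\cdot e_j|\ge\delta$. Let neuron $j$ emit the sign of $W_j\cdot e_j$, and call $X^+$ the extended activity. Set

$$\bar W_j=E(W_j\mid X^+),\qquad S=\sum_j\bar W_j\in\mathbb R^N.$$

Then $E|\bar W_j|\ge E|W_j\cdot e_j|$. For $j\ne k$, Lemma 3.1 gives $E(\bar W_j\cdot\bar W_k)=E(W_j\cdot W_k)=0$. Hence $E|S|^2\ge\delta^2N$.

By Jensen's inequality and (C2), $ES_i^4\le E(\sum_jW_{ji})^4\le C$. Hölder's inequality then gives $\sum_iE|S_i|\ge c\delta^3N$. Let $v\in\{\pm1\}^N$ be the vector of signs of $S$. It is observable, and

$$E\,\frac1N\sum_jW_j\cdot v\ge c\delta^3,\qquad\text{whereas}\qquad E'(W_j'\cdot v)=0.$$

We must replace the identity by a function of $C_0(\mathbb R)$. Let $\varphi$ be continuous, equal to $y$ on $[-M,M]$, zero outside $[-2M,2M]$, and affine in between. Then $|y-\varphi(y)|\le2(|y|-M)_+$. By Lemma 6.1 (a), for $M$ large and fixed, the expectation of

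$$\frac1N\sum_j\big(\varphi(W_j\cdot v)-E'\varphi(W_j'\cdot v)\big)$$

is at least $c\delta^3/2$ for large $N$ in the subsequence. So the Boltzmann property fails.

(b) Fix $\eta\in(0,1)$. Let $\hat W_j$ be the restriction of $W_j$ to its first $\lfloor\eta N\rfloor$ coordinates if at most $2\eta K$ of them are nonzero, and let $\hat W_j=0$ otherwise. With $x=K/N$, the number of possible values of $\hat W_j$ is at most

$$x^{-2\eta K}(1+2x)^{\eta N}\le e^{C\eta b_N}.$$

Neuron $j$ can therefore spell out $\hat W_j$ in at most $C\eta b_N+1$ binary outputs. As $K\to\infty$,

$$W_j\cdot\hat W_j/|\hat W_j|=|\hat W_j|\longrightarrow\sqrt\eta$$

in probability, so $\kappa_N$ does not tend to $0$. We choose $\eta$ small and apply (a). □

## 5. The mean-field equations for spiking neurons

### 5.1. The spike map and the operator $L$

**Lemma 5.1.** *Let $v<1$, and let $y$ be continuous with $y(0)=0$. Almost surely, $\mathcal S$ is continuous at $(v,y+\sigma B_1)$, for the uniform norm on càdlàg inputs. The corresponding firing times have no atom in $[0,T)$.*

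*Proof.* Let $Y=y+\sigma B_1$. Let $t_0$ be either $0$ or the end of the $k$-th refractory period, truncated at $T$. It is a stopping time. In the absence of a threshold, the potential after $t_0$ is

$$V(t)=I_0+(V(t_0)-I_0)e^{t_0-t}+Y(t)-e^{t_0-t}Y(t_0)-\int_{t_0}^te^{u-t}Y(u)\,du.$$

Extend it by a constant before $t_0$. For the uniform norm, it then depends continuously on $(t_0,V(t_0),Y)$ at every continuous $Y$.

Condition on the past at $t_0$. For $t_1>t_0$, the variable $V(t_1)$ has a density. A spike at $t_1$ requires $V(t_1)=1$, so the next firing time has no atom before $T$.

For $t\ge t_1$, $V(t)$ is the sum of $e^{t_1-t}V(t_1)$ and of a process independent of $V(t_1)$. Thus $\max_{[t_1,t_2]}V$ is strictly increasing in $V(t_1)$. Almost surely, it differs from $1$ for all rationals $t_0<t_1<t_2\le T$.

Consequently, if $V$ first reaches $1$ before $T$, it exceeds $1$ in every right neighbourhood of that time. The first passage time, truncated at $T$, is continuous at such a path. We conclude by induction on $k$. □

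Conditioning on $(V_1(0),G^\mu)$, we see that the marginals of $L(\mu)$ have no atom in $[0,T)$. In particular, $L$ maps $\mathcal M$ into itself.

The law of $s\wedge(t+D)$ under $L(\mu)$ depends only on the law of $s\wedge t$ under $\mu$. If $D>0$, the iterate $L^{\lceil T/D\rceil}$ is therefore constant on $\mathcal M$, and its value $Q$ is the unique fixed point. This is the argument of [21, Proposition 3.12].

### 5.2. Identification of the limits

For the rest of this section, fix events $A_N$ with $q_N=o(N)$. Convergence and asynchrony are understood under $P_{A_N}$. By Hoeffding's inequality, the empirical law of the pairs $(V_j(0),B_j)$ still converges to their common law.

Let $\Xi_N$ be the empirical law of the pairs $(V_j(0),Y_j)$. The inputs carry the Skorokhod topology, in which convergence to a continuous path is uniform.

**Proposition 5.2.** *Suppose that $h_N>0$, that $\log(1/h_N)=o(b_N)$, and that the network is asynchronous. Then $(\hat\mu_N,\Xi_N)$ is tight. For every limit $(\mu,\Xi)$, almost surely, $\mu\in\mathcal M$, $\Xi$ is the law of $(V_1(0),\sigma B_1+G^\mu)$, and $\mu=L(\mu)$.*

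*Proof.* We decompose the input as

$$Y_j(t)=\sigma B_j(t)+W_j\cdot a(t)+(NEJ_{11})\,\bar a_N(t).\tag{10}$$

Order the spikes by their delivery times, breaking ties arbitrarily. The vectors $a(t)$ then lie on a chain, in the sense of the appendix, at the positions $N\bar a_N(t)$. Lemma 6.1 (c) and asynchrony control the modulus of continuity of the second term of (10), averaged over $j$. Asynchrony also controls the third term.

Hence the mean measures of the $\Xi_N$ are tight, and their limits are carried by continuous inputs. Tightness of the mean measures implies that of the random measures [24, Proposition 2.2]. Along a subsequence, we may therefore realize almost surely the convergence of $(\hat\mu_N,\Xi_N,\bar a_N)$ to a limit $(\mu,\Xi,\bar a)$, where $\bar a$ is continuous.

Suppose that $t,t'<T$, and that neither $t-D$ nor $t'-D$ is an atom of a marginal of $\mu$. Weak convergence gives

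$$\bar a(t)=\int n(s,t-D)\,d\mu,\qquad\frac1N\,a(t)\cdot a(t')\longrightarrow\int n(s,t-D)\,n(s,t'-D)\,d\mu.\tag{11}$$

Both sides of the first identity vanish at $t=0$ and are left continuous, so it holds on all of $[0,T]$. Since $\bar a$ is continuous, $\mu\in\mathcal M$. Thus (11) holds for all $t,t'<T$.

The count $a_j(kh)$ is determined by $V_j(0)$ and by $Y_j$ on $[0,kh)$. It is therefore a function of $Z_j=(J_j,V_j(0),B_j)$ and of the vectors $a(lh)$ with $l<k$. So these counts form a network in the sense of section 2. Each neuron's counts are nondecreasing and bounded by $n_0$. The number of values of the activity is thus at most

$$(T/h+2)^{n_0N}=\exp(o(Nb_N)).$$

Take rational $z_0,\dots,z_d$ and rational $t_1,\dots,t_d<T$. We apply Theorem 2.2 (b) and (c) with

$$v=\sum_{k=1}^dz_ka(t_k),\qquad\psi_j=\exp\Big(\mathrm iz_0V_j(0)+\mathrm i\sigma\sum_{k=1}^dz_kB_j(t_k)\Big).$$

Together with (10) and (11), this shows that the finite dimensional characteristic functions of $\Xi$ are those of $(V_1(0),\sigma B_1+G^\mu)$. This identifies $\Xi$.

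By Lemma 5.1, $\mathcal S$ is continuous $\Xi$-almost everywhere. Since $\hat\mu_N$ is the image of $\Xi_N$ by $\mathcal S$, we obtain $\mu=L(\mu)$. □

Taking for $A_N$ the whole space proves Theorem 2.5 (b).

### 5.3. Convergence for a positive delay

Let $D>0$. We compare the network with a reference network, marked by a tilde, which has the same $Z_j$ and the mesh $1/N$. This mesh is admissible in Proposition 5.2, because $K\to\infty$ implies $\log N=o(b_N)$.

We prove that, in probability,

$$\frac1N\sum_j\delta_{\tilde s_j}\longrightarrow Q,\qquad\frac1N\sum_j|s_j-\tilde s_j|\longrightarrow0.\tag{12}$$

The proof is by induction on the horizon, in steps of $D/2$. If $T\le D/2$, no spike is delivered, and (12) is the law of large numbers.

Suppose that (12) holds at the horizon $T-D/2$. The limit law at that horizon has no atom in $[0,T-D]$. Hence, for each $t\le T$,

$$\frac1N|a(t)-\tilde a(t)|_1\longrightarrow0.$$

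The mean delivered counts of the two networks converge pointwise to the same continuous function. They are monotone, so the convergence is uniform, and both networks are asynchronous on $[0,T]$.

Proposition 5.2 and the uniqueness of the fixed point give the first half of (12). They also show that $\tilde\Xi_N$ converges to the law of $(V_1(0),\sigma B_1+G^Q)$.

By (10) and Lemma 6.1 (b), $\frac1N\sum_j|Y_j(t)-\tilde Y_j(t)|\to0$ for each $t$. Applying Lemma 6.1 (c) to both networks on a fine partition of $[0,T]$, we deduce that

$$\frac1N\sum_j\|Y_j-\tilde Y_j\|_\infty\longrightarrow0.$$

The empirical law of $(V_j(0),Y_j,\tilde Y_j)$ therefore converges to a law under which the two inputs coincide and $\mathcal S$ is almost surely continuous. This gives the second half of (12).

Thus $\hat\mu_N\to Q$ under $P_{A_N}$ whenever $q_N=o(N)$. As noted in section 3.1, the convergence is then exponentially fast. Theorem 2.5 (a) is proved. □

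## 6. Appendix: about the condition (C2) of exponential moments

A *chain* is a sequence $0=y(0)\le y(1)\le\dots\le y(n_0N)$ in $\{0,\dots,n_0\}^N$, ordered coordinatewise, such that $|y(k)-y(k-1)|_1\le1$.

**Lemma 6.1.** *Assume (C1), (C2) and $K\to\infty$, and let $q\le N$.*

*(a) For every $\varepsilon>0$ there is $M$ such that, for large $N$,*

$$E_A\max_{v\in\{\pm1\}^N}\frac1N\sum_j(|W_j\cdot v|-M)_+\le\varepsilon.$$

*(b) For $1/K\le\delta\le1$,*

$$E_A\max\Big\{\frac1N\sum_j|W_j\cdot y|\;:\;y\in\mathbb Z^N,\ |y|_\infty\le n_0,\ |y|_1\le\delta N\Big\}\le C\sqrt\delta.$$

*(c) For $0<\delta\le1$,*

$$E_A\max_{\text{chains}}\frac1N\sum_j\max_{|k-k'|\le\delta N}\big|W_j\cdot(y(k)-y(k'))\big|\le C(\delta+1/K)^{1/3}.$$

*Proof.* By (C2), for $|\lambda|\le c\sqrt K$,

$$\log Ee^{\lambda W_{ji}}\le E\big(e^{\lambda J_{ji}}-1-\lambda J_{ji}\big)\le C_1\lambda^2/N,\qquad\log Ee^{|\lambda W_{ji}|}\le C|\lambda|\sqrt K/N.$$

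Hence, if $\lambda>0$ and $\lambda|y|_\infty\le c\sqrt K$,

$$Ee^{\lambda|W_j\cdot y|}\le2e^{C_1\lambda^2|y|^2/N},\qquad Ee^{\lambda\sum_i|W_{ji}y_i|}\le e^{C\lambda\sqrt K|y|_1/N}.\tag{13}$$

Suppose now that $y$ ranges over at most $e^{aN}$ values. Suppose that, for each of them, the variables $R_j(y)$ are independent and satisfy $Ee^{\lambda R_j(y)}\le e^{a'}$. Then (1) gives

$$E_A\max_y\frac1N\sum_jR_j(y)\le\frac{a+a'+1}\lambda.\tag{14}$$

For (a), take $M=C_1\lambda$. By (13), $Ee^{\lambda(|W_j\cdot v|-M)_+}\le3$. We apply (14) with $\lambda$ large and fixed.

For (b), use (13) and (14) with $\lambda=c/(n_0\sqrt\delta)$.

For (c), let $\ell^*=\lfloor\log_2K\rfloor$. At level $\ell\le\ell^*$, cut $[0,n_0N]$ into $2^\ell$ cells at the points $\lfloor k2^{-\ell}n_0N\rfloor$. The increment $y$ of a chain over a cell satisfies $|y|_\infty\le n_0$ and $|y|_1\le2^{1-\ell}n_0N$. The list of increments at level $\ell$ takes at most $(2^\ell+1)^{n_0N}$ values.

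Let $R_{j,\ell}$ be the maximum of $|W_j\cdot y|$ over these increments. With $\lambda=c2^{\ell/2}/n_0$, (13) gives $Ee^{\lambda R_{j,\ell}}\le C2^\ell$. By (14),

$$E_A\max_{\text{chains}}\frac1N\sum_jR_{j,\ell}\le C(\ell+1)2^{-\ell/2}\le C2^{-\ell/3}.$$

Let $R_j^*$ be the maximum of $\sum_i|W_{ji}|y_i$ over the increments at level $\ell^*$. The second bound of (13), with $\lambda=c\sqrt K/n_0$, gives in the same way the estimate $CK^{-1/3}$.

Let $\ell_0$ be the largest $\ell\le\ell^*$ such that $2^{-\ell}\ge\delta$. Two integers at distance at most $\delta N$ lie in equal or adjacent cells of level $\ell_0$. Passing through the left endpoints of the successive cells that contain them, we bound the increment in (c) by

$$2R_j^*+2\sum_{\ell=\ell_0}^{\ell^*}R_{j,\ell}.$$

Summing the estimates gives the result. □

## 7. Conclusion and perspectives

When the neurons have independent parameters, the independence hypothesis of mean-field theory reduces to a question of inference: does the activity reveal the directions of the rows? For diluted couplings, the answer is negative until a neuron has emitted a number of bits comparable to $K\log(1+N/K)$. In the spiking model, noise and delay play no part in the Boltzmann property. They serve to exclude synchrony, to pass to the limit in the spike map and to obtain uniqueness.

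Several questions remain. The networks of Theorem 2.3 are designed to disclose their couplings, and a particular model may obey mean-field theory for much longer. For spiking neurons without delay, we have proved neither asynchrony nor uniqueness of the fixed point. Finally, our bounds are exponential but do not identify a rate function. It is natural to ask whether the large deviations principle of [21] holds in the same generality.
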